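# The Price of Local Repair in Hyperparametric Robust and Dynamic Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many seeds are needed for robust influence maximization in an evolving network when only a few new seeds may be recruited per update. We use the independent cascade model with a logistic link and an unknown hyperparameter of constant dimension $d$ and constant radius. A departing node takes its edges with it.

Consider $n$ nodes and a budget $k$ with $n^{1/(d+3)}\le k\le n/\ln^7 n$. We prove that a constant-factor approximation that adds $o(k/\log n)$ seeds at every update must hold $\tilde\Omega\big(k\,(n/k)^{d/(d+2)}\big)$ seeds. For $2\log_2 n\le k<n^{1/(d+3)}$, it must hold $\tilde\Omega\big(k\,n^{d/(d+3)}\big)$. Both bounds are unconditional.

The first bound is tight up to logarithmic factors. Against an oblivious adversary, that many seeds suffice for a $(1-\epsilon)$-approximation with polylogarithmically many additions per update, by an algorithm whose running time we do not bound.

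## 1 Introduction

Influence maximization (IM) asks for $k$ seed nodes that start the largest expected cascade in a network (Kempe, Kleinberg, and Tardos 2003). Its classical form assumes known edge probabilities and a fixed network. Saha et al. (2024) drop both assumptions. Their probabilities depend on node features and an unknown hyperparameter $\theta\in[-B,B]^d$, and their network gains and loses nodes and edges. The seeds must always be good for the worst $\theta$.

Their algorithm, RIME, combines two ideas. From robust IM it takes a modest surplus of seeds, $O(k\log n)$ in total for fixed $d$ and fixed accuracy. From dynamic IM it takes local repair: between occasional restarts, it adjusts the current seeds instead of choosing new ones. The stated ratio is essentially $1-1/e-\gamma$, where $\gamma$ depends on the run and is bounded only experimentally. This raises a question: *can any algorithm guarantee a constant ratio with few extra seeds and local repairs, and if not, how many seeds does local repair require?*

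We show that once nodes can leave, the surplus factor must be polynomial in $n/k$. For $k\ge n^{1/(d+3)}$ we determine the exponent.

**An Application Scenario.** Saha et al. motivate their problem with drone fleets, where each seed is paired with a high-altitude drone. Changing a seed can mean moving an aircraft. The number of seeds added per update, called the *recourse*, is then a physical cost that faster computation cannot reduce.

**Organization & Contributions.** We state the model in §3. Throughout, the link is logistic, $d$ and $B$ are constants, and recourse is measured in the worst case. Let
$$\Gamma=\min\big\{(n/k)^{d/(d+2)},\ n^{d/(d+3)}\big\}.$$
The first term is the smaller one exactly when $k\ge n^{1/(d+3)}$.

- **Lower bound (§4, Theorem 1).** For $2\log_2 n\le k\le n/\ln^7 n$, every constant-factor approximation has recourse $\Omega(k/\log n)$ or holds $\tilde\Omega(k\Gamma)$ seeds. The hard input is a sparse acyclic network followed by at most $\log_2 n$ node removals. The optimum stays above $n/3$ throughout.
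- **Upper bound (§5, Theorem 2).** With unlimited computation and an oblivious adversary, $\tilde O\big(k(n/k)^{d/(d+2)}\big)$ seeds and polylogarithmic recourse give ratio $1-\epsilon$.

Thus, for $n^{1/(d+3)}\le k\le n/\ln^7 n$, raising the recourse from polylogarithmic to $o(k/\log n)$ saves at most logarithmic factors in the number of seeds. With $d=6$, the dimension in the synthetic experiments of Saha et al., that number is $\tilde\Theta(k^{1/4}n^{3/4})$.

The cost arises only from the combination of requirements. With unlimited computation, $\tilde O(k)$ seeds suffice if $\theta$ is known (§5.2), if nodes never leave (Proposition 1), or if the recourse may be as large as $k$.

## 2 Related Work

**Robust IM.** Krause et al. (2008) showed that a logarithmic surplus suffices to maximize the minimum of finitely many submodular functions. He and Kempe (2016) proved that efficient robust IM needs such a surplus unless P = NP. Kalimeris, Kaplun, and Singer (2019) obtained a surplus of $\tilde O(d\log n)$ in the hyperparametric model; their hardness result concerns unrestricted lists of probability vectors. Chen et al. (2016) used the Erdős–Rényi phase transition to show that small uncertainty can be costly. All of these results are for static networks.

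**Dynamic IM.** For known probabilities, Peng (2021) gave an insertion-only algorithm with $k\cdot\mathrm{polylog}(n)$ amortized update time. He also proved an $n^{1-o(1)}$ bound on the fully dynamic update time under SETH. That bound concerns running time and does not constrain recourse.

**Bounded Recourse.** For one submodular function under insertions, Dütting et al. (2025) proved that the best ratio with constant recourse is $2/3$, and $3/4$ for coverage functions. Fu, Zhang, and Tao (2026) proved a barrier at $2-\sqrt2$ for polynomially many queries. Dütting et al. (2026) achieve $1/2-\epsilon$ with constant recourse under insertions and deletions. Small recourse is also possible for submodular cover (Gupta and Levin 2020) and set cover (Bhattacharya, Cen, and Panigrahi 2025) when requirements arrive and depart. For a single objective, then, bounded recourse costs only a constant factor. We know of no earlier trade-off between seeds and recourse for robust IM.

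**Techniques.** From Dütting et al. (2025, 2026) we borrow four ideas: revealing the useful seeds only in the last updates, installing solutions gradually, arguing by minimax, and planning on several time scales. Sharpening a small bias with a network of unreliable edges goes back to Moore and Shannon (1956), and Dubiner and Zwick (1992) used percolation for this purpose. Reverse reachable sets are due to Borgs et al. (2014). Our random seeds play the role of the ghost field in percolation (Aizenman and Barsky 1987).

## 3 Preliminaries

### 3.1 Diffusion Model and Robust IM

Fix an even $d\ge2$ and $B>0$, and let $\Theta=[-B,B]^d$. Each node of a directed graph has a finite-precision feature vector in $[-1,1]^{d/2}$. For an edge $e=(u,v)$, the vector $x_e$ concatenates the features of $u$ and $v$. Under $\theta\in\Theta$, edges are *live* independently, with probabilities $H(\theta^\top x_e)$, where $H(y)=1/(1+e^{-y})$. These probabilities lie in $[p_0,1-p_0]$, where $p_0=H(-Bd)$.

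The spread $\sigma_\theta(S)$ is the expected number of nodes reachable from $S$ by live paths. For a set function $f$, write $f(O\mid S)=f(O\cup S)-f(S)$. Hidden constants may depend on $d$, $B$ and the approximation ratio. The notations $\tilde O$ and $\tilde\Omega$ also hide powers of $\log n$. We assume that $n$ is sufficiently large.

### 3.2 Dynamic Diffusion Networks

We use the four updates of Saha et al. An update inserts an isolated node, inserts an edge, removes an edge, or removes a node. We take the removal of a node to delete its incident edges in the same step. An update *touches* one node: the node inserted or removed, or the head of the edge.

The graphs $G_t=(V_t,E_t)$ have at most $n$ nodes. They are fixed in advance by an oblivious adversary. We write $\sigma_{\theta,t}$ for the spread in $G_t$, and
$$\mathrm{OPT}_t=\max_{O\subseteq V_t,\ |O|\le k}\ \min_{\theta\in\Theta}\sigma_{\theta,t}(O).$$

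### 3.3 Problem Statement

A randomized online algorithm outputs $S_t\subseteq V_t$ for $t=0,1,\dots$.

- It has *size* $P$ if always $|S_t|\le P$.
- It has *recourse* $r$ if always $|S_t\setminus S_{t-1}|\le r$ for $t\ge1$.
- It is *$\alpha$-approximate* if, for each input and each $t$, we have $\min_\theta\sigma_{\theta,t}(S_t)\ge\alpha\,\mathrm{OPT}_t$ with probability at least $1/2$.

Running time is unrestricted.

**Problem 1.** For constant $\alpha\in(0,1)$, find the least size of an $\alpha$-approximate algorithm with recourse $r$.

For $r\ge k$, size $k$ suffices by recomputation. The problem is also easy without node removals.

**Proposition 1.** *If no node is ever removed, there is a $1$-approximate algorithm of size $10k$ and recourse $4$.*

*Proof.* Start a phase of $2k$ updates every $k$ steps, padding the beginning of the input with empty updates. Call the initial graph of a phase $G_0$. During its first $k$ updates, the phase installs a robust optimum $A$ of $G_0$ for budget $3k$. It also seeds the set $Y$ of nodes touched so far. At most two phases are active at once, which gives the size and the recourse.

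Let $t$ lie in the second half of a phase. Every changed edge enters $Y$. Hence every $Z\supseteq Y$ satisfies $\sigma_{\theta,t}(Z)=\sigma_{\theta,0}(Z\cap V_0)+|V_t\setminus V_0|$. If $|O|\le k$, then $|O\cup Y|\le3k$. So the worst-case spread of $A\cup Y$ is at least that of $O\cup Y$, and thus at least that of $O$. ∎

## 4 Lower Bound

### 4.1 Construction

We cut $\Theta$ into $K^d$ cells and give each cell about $k/2$ nodes that are valuable only when $\theta$ is close to it. A few helper nodes initially make all of these redundant. Removing half of the helpers exposes one cell.

The difficulty is that a gadget locating $\theta$ to within $1/K$ is large, and an algorithm may place seeds inside it. We therefore share the gadgets along a tree of nested cells. A seed inside a gadget then reaches the outputs only when that gadget is nearly critical, and in that case its cascade usually dies out.

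Multiplying all features by a constant rescales $B$, so assume $B\le1/2$. A node is *plain* if its features are zero. All nodes are plain unless stated otherwise.

**Parameters.** Assume $2\log_2 n\le k\le n/\ln^7 n$. Let $K=2^R$ be the largest power of two with
$$(k+K)\,K^{d+2}\le n/\ln^6 n.\tag{1}$$
Then $R\ge2$, and maximality gives $K^d=\Omega(\Gamma/\log^6 n)$. Put $k'=\lfloor k/2\rfloor$ and, for $1\le i\le R$,
$$\Delta_i=\frac{2B}{2^i},\qquad \xi=\frac{\Delta_R}{32},\qquad s=\Big\lceil\frac4\xi\Big\rceil,\qquad z=\Big\lceil\frac{4\ln n}{\xi}\Big\rceil,\qquad W=\Big\lceil\frac{16z}{\xi}\Big\rceil,$$
$$L_i=\Big\lceil\frac{64\ln n}{\Delta_i}\Big\rceil,\qquad c=\Big\lceil\frac{k'}s\Big\rceil,\qquad M_i=c\,2^{(d+1)(R-i)}.$$
Note that $s=\Theta(K)$, $W=\Theta(K^2\log n)$ and $cK=\Theta(k+K)$.

**Cells.** The *level-$i$ cells* are the $2^{di}$ closed cubes of side $\Delta_i$ that tile $\Theta$. For $i\ge 2$, each lies in a *parent* cell of level $i-1$. The level-$R$ cells are *leaves*. A point is *near* a level-$i$ cell if it lies in the open concentric cube of side $2\Delta_i$.

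**Wires.** A *wire* from $u$ to $v$ consists of $\lceil48\ln n\rceil$ two-edge paths through fresh nodes. Every edge in the construction has probability more than $1/4$, so a wire fails with probability at most $n^{-3}$. In the *ideal model*, all wire edges are live.

**Attenuators.** An edge between two fresh plain nodes, attached by wires, conducts with probability $1/2$ in the ideal model. Placing it in series or in parallel with a gadget of probability $\beta$ gives $\beta/2$ or $(1+\beta)/2$. So any $\beta\in[0,1)$ with $O(\log n)$ binary digits is realized by an *attenuator* of size $O(\log^2 n)$.

**Links.** A *link* is a wire, a *sensitive edge*, another wire and an attenuator, in series on fresh nodes. For $j\le d/2$, give the tail of the sensitive edge the feature vector $\pm e_j$. For $j>d/2$, give its head $\pm e_{j-d/2}$. In the ideal model, the link then conducts with probability $\beta H(\pm\theta_j)$. Its *gain* is four times this probability.

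A level-$i$ cell $\prod_j[b_j,b_j+\Delta_i]$ has $2d$ link types, with gains
$$\frac{H(\theta_j)}{H(b_j-\Delta_i/4)}\qquad\text{and}\qquad\frac{H(-\theta_j)}{H(-b_j-5\Delta_i/4)},\qquad j=1,\dots,d.\tag{2}$$
The arguments in the denominators lie in $[-1,1]$, so each gain requires some $\beta\in(1/4,1)$. We round $\beta$ down to $O(\log n)$ digits, lowering $\ln\beta$ by at most $\xi$.

**Filters.** A *filter* for a level-$i$ cell has $2dL_i+1$ layers of $W$ nodes. At each step, every node sends four links to the next layer. Each link type of the cell is used for $L_i$ consecutive steps. The targets of the links are given by a *pattern* $[W]\times[4]\to[W]$ that depends only on the level and the step. Lemma 3 chooses the patterns.

**The network.**

1. Every level-$i$ cell $Q$ has filters $F(Q,u)$ for $u\in[M_i]$.
2. Suppose $i\ge2$ and $Q'$ is the parent of $Q$. Wire the last layer of $F(Q,u)$, node by node, to the first layer of each $F(Q',u')$ with $\lceil u'/2^{d+1}\rceil=u$.
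3. There are $M_1$ *outputs*. For every level-1 cell $Q$, wire the whole last layer of $F(Q,u)$ to output $u$.
4. The *start nodes* of a leaf are the first $s$ nodes in the first layer of each of its $c$ filters. The leaf has $k'$ *hubs*. Divide its start nodes evenly among the hubs, and wire each hub to its share of at most $2cs/k'$ nodes.
5. Name the leaves by the binary strings of length $h=dR\le\log_2 n$. For $j\in[h]$ and $b\in\{0,1\}$, wire a *helper* $g_{j,b}$ to all hubs of all leaves whose $j$-th bit is $b$.

These nodes form the *core*. Give every output edges to the same number of fresh sinks, as many as $n$ nodes allow. Fill up to $n$ with isolated nodes.

A level-$i$ filter leads to a $1/M_i$ fraction of the outputs. It reaches each of them through a unique *chain* of filters. In the ideal model, we identify wired layers and regard a chain as a single layered graph.

**The updates.** Choose a leaf $a$ uniformly at random, and remove $g_{1,a_1},\dots,g_{h,a_h}$.

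### 4.2 Analysis

We bound the size of the core, then the optimum, and then the value of any single seed. Theorem 1 combines these bounds.

**Lemma 1.** *The core has $O(n/\log n)$ nodes and edges. Hence there are $n-O(n/\log n)$ sinks and $O(n)$ edges.*

*Proof.* Level $i$ has $O(2^{di}M_iL_iW)=O(cK^{d+3}\log^2 n)$ links and connecting wires. Each has size $O(\log^2 n)$. Hubs and helpers contribute $O(K^dcs\log^2 n)$. Summing over the $R$ levels gives $O((k+K)K^{d+2}\log^5 n)$, and (1) applies. Fewer than $M_1=O(n/\log n)$ nodes are left isolated. ∎

**Lemma 2.** *Let $Q$ be a level-$i$ cell and $\theta\in\Theta$. In the ideal model:*

*(a) If $\theta\in Q$, all links of $Q$ have gain at least $1+\xi$.*

*(b) If $\theta$ is not near $Q$, a live path crosses a given filter of $Q$ with probability at most $n^{-3}$.*

*(c) If $i\ge2$ and $\theta$ is near the parent $Q'$, all links of $Q$ and $Q'$ have gain at most $e^{2\Delta_{i-1}}$.*

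*Proof.* On $[-1,1]$, the derivative of $\ln H$ lies in $[1/4,1]$.

(a) In each ratio of (2), the upper argument exceeds the lower one by at least $\Delta_i/4$. After rounding, the log-gain is at least $\Delta_i/16-\xi\ge\xi$.

(b) In some ratio, the upper argument is smaller by at least $\Delta_i/4$. The expected number of conducting link paths across the corresponding $L_i$ steps is at most $We^{-L_i\Delta_i/16}\le n^{-3}$.

(c) In every ratio for $Q$ or $Q'$, the upper argument exceeds the lower one by at most $\frac32\Delta_{i-1}+\frac14\Delta_{i-1}$. ∎

**Lemma 3.** *The patterns can be chosen so that $\mathrm{OPT}_t\ge n/3$ for every leaf $a$ and all $0\le t\le h$.*

*Proof.* Consider a chain through all $R$ levels in which every link has gain exactly $1+\xi$. Activate its $s$ start nodes, and choose the patterns independently and uniformly at random. Let $Z_j$ be the number of nodes reached in layer $j$, and put $\lambda=\xi/2$.

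Given the first $j$ layers, take $y=\min(Z_j,z)$ reached nodes and expose their $4y$ links one at a time. Each link conducts and hits a new node with conditional probability at least
$$\frac{1+\xi}4\Big(1-\frac{4z}W\Big)\ge\frac{1+\lambda}4.$$
Since $(1+\lambda)(1-e^{-\lambda})\ge\lambda$, we obtain
$$\mathbb E\big[e^{-\lambda Z_{j+1}}\mid Z_j\big]\le e^{-(1+\lambda)(1-e^{-\lambda})y}\le e^{-\lambda y}\le e^{-\lambda Z_j}+e^{-\lambda z}.$$
The chain has at most $n$ steps. So its last layer is missed with probability at most
$$e^{-\lambda s}+ne^{-\lambda z}\le e^{-2}+1/n\le1/4.$$
Fix patterns for which this bound holds over the randomness of the links alone.

Now seed the $k'$ hubs of $a$ and the $h$ helpers that are never removed. These are at most $k$ nodes. Let $\theta$ lie in a leaf $Q$. Either $Q=a$, or $Q$ differs from $a$ in some bit and a seeded helper is wired to its hubs. In both cases, all start nodes of $Q$ are active in the ideal model.

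Every output ends a chain that begins at a filter of $Q$. By Lemma 2(a), all gains on that chain are at least $1+\xi$. By monotonicity, and allowing for failed wires, the output is reached with probability at least $3/4-n^{-2}$. Each of its sinks then follows with probability $1/2$. Lemma 1 completes the proof. ∎

Let $\theta_a$ be the centre of leaf $a$. For a core node $v$, let $\varphi_a(v)$ be the expected fraction of outputs reached from $v$ under $\theta_a$ in the ideal model. Helpers have no incoming edges, so removing them does not change $\varphi_a$ for any other node.

**Lemma 4.** *Every core node $v$ other than a helper satisfies*
$$\max_a\varphi_a(v)=O(1/k)\qquad\text{and}\qquad\mathbb E_a\,\varphi_a(v)=O\big(1/(kK^d)\big).$$
*Every helper that survives the removals has $\varphi_a\le n^{-2}$.*

*Proof.* A node inside a link or a wire has value at most that of the gadget's head. It therefore suffices to treat outputs, layer nodes, hubs and helpers.

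**Outputs and level 1.** Such a node reaches at most one output, and $1/M_1=O(1/(kK^d))$.

**Level $i\ge2$.** Let $v$ be a layer node of $F(Q,u)$, and let $Q'$ be the parent of $Q$. Fix an output that $v$ can reach, and consider the chain leading to it. A path to the output must cross a filter of $Q'$. If $\theta_a$ is not near $Q'$, this has probability at most $n^{-3}$ by Lemma 2(b).

Otherwise, put $\Delta=\Delta_{i-1}$ and $\mu=e^{2\Delta}<4$. The path must advance $m=\lceil1/\Delta\rceil$ steps within the filters of $Q$ and $Q'$. By Lemma 2(c), all gains there are at most $\mu$.

Let $y_j$ be the largest probability that a layer node of these two filters advances $j$ steps within them. Decreasing events of independent edges are positively correlated (Harris 1960). Together with $1-(1-x)^4\le4x/(1+x)$ on $[0,1]$, this gives
$$y_{j+1}\le1-\Big(1-\frac{\mu y_j}4\Big)^4\le\frac{\mu y_j}{1+\mu y_j/4}.$$
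Thus $1/y_{j+1}\ge1/(\mu y_j)+1/4$, and
$$\frac1{y_m}\ge\frac14\sum_{j=0}^{m-1}\mu^{-j}\ge\frac m{4e^2}.$$
So $y_m\le30\Delta$. Since $v$ leads to a $1/M_i$ fraction of the outputs,
$$\varphi_a(v)\le\frac{30\Delta_{i-1}}{M_i}\,\mathbf 1[\theta_a\text{ near }Q']+n^{-3},\qquad\text{where}\quad\frac{\Delta_{i-1}}{M_i}=\frac{4B\cdot2^{di}}{cK^{d+1}}.\tag{3}$$
The indicator equals $1$ for at most a $4^d2^{-di}$ fraction of the leaves. Both claims now follow from $cK=\Omega(k)$, $2^{di}\le K^d$ and $kK^d\le n$.

**Hubs.** Sum (3), with $i=R$, over at most $2cs/k'$ start nodes. This gives $\varphi_a(v)\le O(1/k)\,\mathbf 1[\theta_a\text{ near }Q']+n^{-2}$. The indicator has mean $O(K^{-d})$.

**Helpers.** A surviving helper feeds only leaves other than $a$, and $\theta_a$ is near none of them. Apply Lemma 2(b) to their at most $n$ filters. ∎

**Theorem 1.** *Fix an even $d\ge2$ and $B>0$, and let $2\log_2 n\le k\le n/\ln^7 n$. In the logistic model, there is an acyclic network with $n$ nodes and $O(n)$ edges, and a random sequence of $h\le\log_2 n$ node removals, such that $\mathrm{OPT}_t\ge n/3$ throughout and every algorithm of size $P$ and recourse $r$ satisfies*
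$$\mathbb E\Big[\min_{\theta\in\Theta}\sigma_{\theta,h}(S_h)\Big]\le n\cdot O\Big(\frac{P\log^6 n}{k\Gamma}+\frac{r\log n}k+\frac1{\log n}\Big).$$
*In particular, for constant $\alpha>0$, every $\alpha$-approximate algorithm has $r=\Omega(k/\log n)$ or $P=\Omega(k\Gamma/\log^6 n)$.*

*Proof.* Lemmas 1 and 3 give the properties of the input. Set $\varphi_a=0$ outside the core. A node outside the core is active only if it is a seed or a sink of an active output. Therefore
$$\sigma_{\theta_a,h}(S_h)\le O(n/\log n)+P+n\sum_{v\in S_h}\varphi_a(v).$$
We split the sum and apply Lemma 4.

- The surviving helpers contribute at most $1/n$.
- The set $S_0$ is independent of $a$, so its other nodes contribute $O(P/(kK^d))$ in expectation.
- The nodes of $S_h\setminus S_0$ contribute $O(|S_h\setminus S_0|/k)=O(rh/k)$.

The displayed bound follows from $kK^d\le n$ and $K^d=\Omega(\Gamma/\log^6 n)$. For an $\alpha$-approximate algorithm, its left side is at least $\alpha n/6$. ∎

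**Remarks.** **(1)** RIME's node-removal routine selects no new seeds until the number of nodes halves, so $r=0$ on this input. With $O(k\log n)$ seeds and $k\le n^{0.99}$, its expected ratio is $O(1/\log n)$. For these budgets, no repair rule with recourse $o(k/\log n)$ can give it a constant worst-case ratio.

**(2)** Suppose that a node may also join together with its edges. The adversary can then restore the helpers and repeat with a fresh leaf. By the same proof, a constant-factor approximation of size $o(k\Gamma/\log^6 n)$ adds $\Omega(k)$ seeds per round in expectation. In that model, the bound therefore holds for amortized recourse as well.

## 5 Upper Bound

### 5.1 Algorithm

We maintain about $k$ seeds for each point of a grid in $\Theta$, together with two kinds of random seeds. Uniform random seeds intercept long reverse searches, so that a coarse grid suffices. Weighted random seeds intercept the paths that updates are likely to cut.

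We design the algorithm against a known distribution of updates. The minimax theorem then removes this assumption.

**Parameters.** Fix $\epsilon\in(0,1/2]$ and a sufficiently small constant $c_0>0$. Put
$$\rho=(k/n)^{2/(d+2)},\qquad q=\Big\lceil\frac{5\ln n}{p_0\rho}\Big\rceil,\qquad\delta=\frac{c_0}{\sqrt{q\ln n}}.$$
Choose a grid $\mathcal N\subseteq\Theta$ of $l=2^L=\Theta(\delta^{-d})$ points, such that every $\theta\in\Theta$ is within $\ell_\infty$-distance $\delta$ of $\mathcal N$. Then
$$l\le n,\qquad \rho n=k\rho^{-d/2}=O(lk),\qquad lk=\tilde O\big(k(n/k)^{d/(d+2)}\big).$$
Put $\eta=\epsilon/(8(L+1)^3)$, and $J_i=k2^{L-i}$ for $0\le i\le L$.

**Phases.** A phase starts from a graph $G_0$ and lasts for $2J_0$ updates, some of which may be empty. It is responsible for the times in $(J_0,2J_0]$. It seeds every touched node that is present. Let $G'_t$ be $G_0$ without the nodes touched up to time $t$. This is also the subgraph of $G_t$ induced by the untouched nodes.

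Assume for now that the update sequence and an evaluation time $\tau\in(J_0,2J_0]$ are drawn from a known joint distribution.

**Intervals.** For each $i$, partition $(J_0,2J_0]$ into level-$i$ intervals of length $J_i$. These intervals form a binary tree. The *planning time* of $I=(b,b+J_i]$ is $t(I)=b-J_i$.

Let $I_0\supset\dots\supset I_L$ be the intervals that contain $\tau$. Put $t_i=t(I_i)$ and $t_{L+1}=\tau$, so that $0=t_0<\dots<t_{L+1}$. Let $D_i$ be the set of nodes touched in $(t_i,t_{i+1}]$. Then $|D_i|\le2J_i$.

**Plans.** At time $t(I)$, a level-$i$ interval $I$ makes a plan in four steps.

1. *Weights.* For each node $w$ of $G'_{t(I)}$, set
$$\omega_I(w)=\sum_{j=i}^L2^{j-i}\,\Pr\big[w\in D_j\ \big|\ \tau\in I,\ \text{the updates so far}\big].$$
Use zero weights if the condition has probability zero. The total weight is at most $2(L+1)J_i$. A path, possibly a single node, is *light* if its nodes have total weight at most $\eta$. Otherwise it is *heavy*.

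2. *Random seeds.* Put each node $w$ of $G'_{t(I)}$ into a set $Z_I$ independently, with probability $\min\{1,\,5\omega_I(w)\ln n/\eta\}$. The root also draws a set $U$ that contains each node independently with probability $\rho$.

3. *List.* The root has the list $\Lambda_I=\mathcal N$. Suppose $I$ has a parent $I^+$, and let $D$ be the set of nodes touched in $(t(I^+),t(I)]$. Put $\vartheta$ in $\Lambda_I$ if $D$ *harms* a pair $(I',\vartheta)$, as defined below, where $I'$ is a proper ancestor of $I$ with $\vartheta\in\Lambda_{I'}$. If the list has more than $2^{L-i}$ entries, it *overflows* and is emptied.

4. *Greedy seeds.* For $\vartheta\in\Lambda_I$, let $f(A)$ be the expected number of nodes reached from $A$ by a light live path in $G'_{t(I)}$ under $\vartheta$. This is a coverage function. Run $\lceil k/\epsilon\rceil$ greedy steps, or until no nodes remain, to obtain $A=A_{I,\vartheta}$. Every remaining marginal gain is at most $\epsilon f(A)/k$, so
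$$f(O\mid A)\le\epsilon f(A)\qquad\text{whenever }|O|\le k.\tag{4}$$

To define harm, take each live-edge outcome and each node counted by $f(A)$, and fix one light live path from $A$ to that node as its *witness*. A node set $D$ *harms* $(I,\vartheta)$ if the expected number of witnesses that meet $D$ exceeds $\epsilon f(A)/(L+1)$.

The expected sizes of $Z_I$ and $U$ are at most $10(L+1)J_i\ln n/\eta$ and $\rho n$, respectively. Discard either set if it exceeds $100(L+2)$ times its bound. A level-$i$ plan then has $\tilde O(J_i)$ seeds. Install them at an even rate over the next $J_i$ updates, skipping removed nodes, and keep them until the phase ends.

Each level installs one plan at a time, so the recourse is polylogarithmic. Level $i$ has $2^i$ plans, so the size is $\tilde O(lk)$. Both bounds hold on every input.

### 5.2 Analysis

Write $G'=G'_\tau$, let $\sigma'$ be the spread in $G'$, and let $S'$ be the part of $S_\tau$ that lies in $G'$. The plans of $I_0,\dots,I_L$ are fully installed by time $\tau$. The weights, lists and greedy sets do not depend on the random seeds.

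We first control the lists. We then prove a guarantee on the grid and extend it to all of $\Theta$.

**Lemma 5.** *With probability at least $3/4$, none of $I_0,\dots,I_L$ overflows, and $D_L$ harms none of their pairs.*

*Proof.* Let $i\le j\le L$. Condition on $I_i$ and on the updates up to time $t_i$. This fixes the list and the witnesses of $I_i$. By the definition of the weights, $D_j$ meets a given light path with probability at most $\eta2^{i-j}$. By Markov's inequality, $D_j$ harms a given pair $(I_i,\vartheta)$ with probability at most $(L+1)\eta2^{i-j}/\epsilon$.

Let $X_j$ count the pairs of $I_0,\dots,I_j$ that $D_j$ harms. Since $|\Lambda_{I_i}|\le2^{L-i}$,
$$\mathbb E X_j\le(L+1)^2\,\eta\,2^{L-j}/\epsilon.$$
Hence $X_j>2^{L-j-1}$ has probability at most $1/(4(L+1))$. If this happens for no $j$, then no list overflows and $X_L=0$. ∎

A *reverse search* from $v$ starts with $v$ visited. It repeatedly queries, in a fixed order, an unqueried edge from an unvisited node to a visited one. If the edge is live, it visits the tail. At the end it has visited the reverse reachable (RR) set of $v$.

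Let $\mathcal B_v$ be the event that the search in $G'$ makes $q$ queries without visiting $S'$.

**Lemma 6.** *With probability at least $1/2$, every $\vartheta\in\mathcal N$ satisfies:*

*(a) $\Pr_\vartheta[\mathcal B_v]\le n^{-2}$ for every node $v$ of $G'$.*

*(b) $\sigma'_\vartheta(O\mid S')\le4\epsilon\,\sigma'_\vartheta(S')+1/n$ for every set $O$ of at most $k$ nodes of $G'$.*

*Proof.* By Markov's inequality, one of $U,Z_{I_0},\dots,Z_{I_L}$ is discarded with probability at most $1/100$. We count this as a failure and analyze the sets as drawn.

(a) Reveal whether a node belongs to $U$ only when the search visits it. Each query then visits a node of $U$ with conditional probability at least $p_0\rho$. So $q$ queries all miss $U$ with probability at most $n^{-5}$, on average over $U$. Markov's inequality and a union bound over $v$ and $\vartheta$ give (a), except with probability $1/n$.

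(b) Fix an input for which the event of Lemma 5 holds. Given $\vartheta$, let $I=I_i$ be the deepest of $I_0,\dots,I_L$ whose list contains $\vartheta$. Let $f$ and $A$ belong to the pair $(I,\vartheta)$.

None of $D_i,\dots,D_L$ harms this pair. So the expected number of witnesses that meet $D_i\cup\dots\cup D_L$ is at most $\epsilon f(A)$. Every other witness is a live path from $S'$ in $G'$. Thus
$$\sigma'_\vartheta(S')\ge(1-\epsilon)f(A)\ge f(A)/2.\tag{5}$$

Consider a node that is reached in $G'$ from $O$ but not from $S'$. It is of one of three kinds.

- It ends a heavy live path of $G'$ and is not reached from $Z_I$. A fixed heavy path misses $Z_I$ with probability at most $n^{-5}$. By Markov's inequality, the expected number of such nodes is at most $1/n$, except with probability $n^{-3}$ over $Z_I$.
- It is reached by a light live path of $G'_{t(I)}$ from $O$, but by none from $A$. By (4), these nodes contribute at most $\epsilon f(A)$.
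- Its witness meets $D_i\cup\dots\cup D_L$. These nodes also contribute at most $\epsilon f(A)$.

Together with (5), this gives (b). The total failure probability is at most $1/4+1/100+1/n+l/n^3<1/2$. ∎

**Lemma 7.** *On the event of Lemma 6, every $\theta\in\Theta$ and every $O\subseteq V_\tau$ with $|O|\le k$ satisfy*
$$\sigma_{\theta,\tau}(O)\le(1+16\epsilon)\,\sigma_{\theta,\tau}(S_\tau)+O(1/n).$$

*Proof.* Take $\vartheta\in\mathcal N$ with $\|\theta-\vartheta\|_\infty\le\delta$.

**Comparing short searches.** Both $\ln H$ and $\ln(1-H)$ are $1$-Lipschitz. So each query changes the log-likelihood ratio of $\theta$ to $\vartheta$ by at most $d\delta$. Under $\theta$, the conditional mean of this change is the Kullback–Leibler divergence between two edge probabilities $p$ and $p'$. It is at most
$$\frac{(p-p')^2}{p'(1-p')}\le\Big(\frac{d\delta}{p_0}\Big)^2.$$
Recall that $q\delta^2=c_0^2/\ln n$. For small $c_0$, Azuma's inequality shows that the likelihood ratio of the first $q$ queries exceeds $2$ with probability at most $n^{-3}$ under $\theta$. So every event $\mathcal E$ determined by these queries satisfies
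$$\Pr\nolimits_\theta[\mathcal E]\le2\Pr\nolimits_\vartheta[\mathcal E]+n^{-3}.\tag{6}$$
The same holds with $\theta$ and $\vartheta$ exchanged.

**Comparing spreads in $G'$.** By (6) and Lemma 6(a), the event $\mathcal B_v$ has probability $O(n^{-2})$ under both parameters. Outside $\mathcal B_v$, the first $q$ queries either visit $S'$ or reveal the whole RR set.

Let $O'$ be the part of $O$ that lies in $G'$. Apply (6) to the event that the search ends in fewer than $q$ queries, having visited $O'$ but not $S'$. Apply the reverse of (6) to the event that it visits $S'$ within $q$ queries. Summing over $v$ gives
$$\sigma'_\theta(O'\mid S')\le2\sigma'_\vartheta(O'\mid S')+O(1/n),\qquad\sigma'_\vartheta(S')\le2\sigma'_\theta(S')+O(1/n).$$
By Lemma 6(b), $\sigma'_\theta(O'\mid S')\le16\epsilon\,\sigma'_\theta(S')+O(1/n)$.

**Returning to $G_\tau$.** All touched nodes of $G_\tau$ are seeds. So a live path from $O$ to a node that $S_\tau$ does not reach lies inside $G'$. Hence $\sigma_{\theta,\tau}(O\mid S_\tau)\le\sigma'_\theta(O'\mid S')$. Finally, $\sigma'_\theta(S')\le\sigma_{\theta,\tau}(S_\tau)$. ∎

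**Theorem 2.** *Fix $d$, $B$ and $\epsilon>0$, and let $1\le k\le n$. In the logistic model, there is a randomized algorithm, not necessarily efficient, of size $\tilde O\big(k(n/k)^{d/(d+2)}\big)$ and recourse $\mathrm{polylog}(n)$ with the following guarantee. For every oblivious update sequence and every $t$, with probability at least $1-1/n$,*
$$\sigma_{\theta,t}(S_t)\ge(1-\epsilon)\max_{|O|\le k}\sigma_{\theta,t}(O)\qquad\text{for all }\theta\in\Theta.$$
*In particular, the algorithm is $(1-\epsilon)$-approximate.*

*Proof.* Fix the initial graph of a phase, and consider the following zero-sum game. One player picks a deterministic online strategy that obeys the size and recourse bounds of §5.1. The other picks $2J_0$ updates and a time $\tau\in(J_0,2J_0]$. The first player wins if the displayed inequality holds at time $\tau$. Features have finite precision, so the game is finite.

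In a nonempty graph, the maximum on the right is at least $1$. Apply Lemmas 6 and 7 with $\epsilon/32$ in place of $\epsilon$. They show that, against every mixed strategy of the second player, the first can win with probability at least $1/2$. By the minimax theorem, a single randomized strategy does so against every input.

Start a phase every $J_0$ steps, so that at most two are active at once. Prepend $J_0+1$ empty updates, so that every time $t\ge0$ is served by some phase. Run $\lceil\log_2 n\rceil$ independent copies, and output the union of all their seeds. ∎

**Remarks.** **(1)** If $\theta$ is known, take $\mathcal N=\{\theta\}$ and omit $U$. The same proof gives size $\tilde O(k)$.

**(2)** The proof uses only that an update leaves the subgraph on the untouched nodes unchanged. It therefore also covers nodes that join with their edges or change their features.

## 6 Conclusion

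We studied the cost of keeping a robust seed set stable while nodes leave the network. In the logistic model of constant dimension and radius, with $n^{1/(d+3)}\le k\le n/\ln^7 n$, a constant ratio takes $\tilde\Theta\big(k(n/k)^{d/(d+2)}\big)$ seeds. This holds for every worst-case recourse between a sufficiently large polylogarithm and $o(k/\log n)$.

Two questions remain open. For $k<n^{1/(d+3)}$, our bounds on the surplus factor, $n^{d/(d+3)}$ and $(n/k)^{d/(d+2)}$, do not meet. We also do not know whether a polynomial-time algorithm can attain Theorem 2.
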